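\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{observation}{Observation}
\newcommand{\df}[1]{\textbf{\emph{#1}}}
\newcommand{\opt}{\mathrm{opt}}

\title{Maximum ATSP with Weights Zero and One:\\ Beyond $3/4$ in Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every fixed $\varepsilon>0$ we give a deterministic combinatorial $(11/14-\varepsilon)$-approximation algorithm for the maximum asymmetric TSP with weights zero and one. Given the list of the $m$ edges of weight one of an $n$-vertex instance, it runs in time $O(n+m)$, where the hidden constant depends on $\varepsilon$. This improves both the ratio $3/4$ and the time $O(n^{1/2}m)$ of Paluch's algorithm. Our algorithm is a local search with a slight preference for cycles of length two. It looks for improvements only in a subgraph of bounded degree, which is rebuilt from the current solution by a constant number of greedy scans of the edges.
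\end{abstract}

\section{Introduction}

An instance of Max (0,1)-ATSP is a complete directed graph without loops in which every edge weighs zero or one, and the goal is a Hamiltonian cycle of largest weight. Up to one edge, this is the problem of finding a largest \emph{path cover}, that is, a largest set of edges of weight one forming vertex-disjoint directed paths. As Vishwanathan \cite{V} observed, ratio $1-\alpha$ for this problem gives ratio $1+\alpha$ for Min (1,2)-ATSP, in which the weights are one and two and the tour should be as light as possible.

The ratio $7/12$ of \cite{V} was raised in a series of papers, among them \cite{KPS,KLSS}, until Bl\"aser \cite{B} reached $3/4$ by linear programming. Paluch \cite{P} obtained the same ratio from matching computations, using cycle covers with half-edges. Her algorithm takes time $O(n^{1/2}m)$, where $m$ counts the edges of weight one. For odd $n$ it either loses a factor $1-1/n$ or takes time $O(n^{5/2}m)$. We know of no published ratio above $3/4$. Faster matching algorithms, such as \cite{DP,OA}, bear on the running time of this approach but not on its ratio. Path covers have also been studied in graph streams \cite{AFM,AN}. For undirected graphs, \cite{AFM} gives ratio $2/3-\varepsilon$ in $\mathrm{poly}(1/\varepsilon)$ passes. On the negative side, ratios below $207/206$ for Min (1,2)-ATSP are NP-hard \cite{KS}.

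\medskip\noindent{\bf Our approach and results.}
We maintain a collection of disjoint paths and cycles. Each path and each short cycle costs one, except that a cycle of length two costs slightly less. Even small improvements are too expensive to enumerate in a dense graph. We therefore compute, for both sides of every vertex, the price of making that side available, and we keep a bounded number of edges for each price. Almost every discarded edge of an optimal solution has many substitutes among the kept edges, and these suffice for all the improvements that the analysis needs. The analysis gives two bounds on the cost of the final solution. One is strong when there are many cycles of length two, and the other when there are few.

Several ingredients come from earlier work. Local search with a modified objective is due to Khanna et al.\ \cite{KMSV}, and Berman and Karpinski \cite{BK} favor cycles in their algorithm for the symmetric (1,2)-TSP. Moving a solution towards an optimum in rounds of neutral exchanges is in the spirit of Hurkens and Schrijver \cite{HS}, and is used for the symmetric (1,2)-TSP in \cite{kopt}. The auxiliary graph of Section~\ref{sec:trees} resembles the one in Cygan's analysis of set packing \cite{C}. There a dense auxiliary graph yields an improvement of logarithmic size; here the discount on cycles yields one of constant size. Greedy selection with unequal capacities on the two sides is known from streaming algorithms for matchings \cite{KMM}.

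\begin{theorem}\label{main}
For every fixed $\varepsilon>0$, Max (0,1)-ATSP has a deterministic combinatorial $(11/14-\varepsilon)$-approximation algorithm that, given the list of the $m$ edges of weight one, runs in time $O(n+m)$. It reads the list sequentially $O(1)$ times and stores $O(n)$ words.
\end{theorem}

\begin{corollary}\label{cor}
For every fixed $\varepsilon>0$, Min (1,2)-ATSP, given by the list of edges of weight one, has a $(17/14+\varepsilon)$-approximation algorithm with the same properties.
\end{corollary}

Here $11/14>0.785$ and $17/14<1.215$. The hidden constants depend only on $\varepsilon$. They are very large, so the gain in running time is asymptotic.

\section{Local search in a sparse subgraph}\label{sec:alg}

From now on an edge means an edge of weight one, and we assume $m\ge1$. Distances in a directed graph are measured ignoring directions. We fix an integer $L\ge10$ and put $\delta=1/L$. We also use a number $\eta\le\delta$, with $1/\eta$ an integer, and an integer $K$. Both depend only on $L$ and are chosen in Section~\ref{sec:settle}.

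Each vertex $v$ has two \df{ports}, $v^+$ and $v^-$. An edge $(u,v)$ \df{occupies} $u^+$ and $v^-$. A \df{cover} is a set of edges that occupies every port at most once, and the ports it does not occupy are \df{free}. A cover partitions the vertices into cycles and paths, where a single vertex counts as a path. A cycle is \df{short} if it has at most $L$ edges. For a cover $B$, let $d(B)$ be the number of its paths and short cycles, and let $c(B)$ be the number of its $2$-cycles. We minimize
\[
\Phi(B)=d(B)-\eta\,c(B).
\]
A \df{modification} turns a cover into a cover by deleting and inserting edges. It \df{touches} the endpoints of these edges, and its \df{cost} is the change of $\Phi$. Since $B$ has $n-|B|$ paths, we have the following.

\begin{observation}\label{local}
Deleting an edge costs $0$, $\eta$ or $1$. Suppose that all covers under consideration lie in one graph, in which we measure distances. Then the effect of a modification on $d$ and $c$ is determined by the edges of the cover at vertices within distance $L$ of those it touches. In particular, modifications at distance more than $L$ from each other can be performed independently, and their costs add up.
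\end{observation}

Let $M$ be a maximal set of vertex-disjoint edges, found greedily, and put $N=4|M|$. Every cover has at most $N$ edges. Also $N\le4\,\opt$, where $\opt$ is the size of a largest path cover.

Given a cover $A$, we construct graphs $A=S_0\subseteq S_1\subseteq\dots\subseteq S_T$, where $T=KL$. Put $r_0=1$ and $r_{t+1}=4K(2r_t+L+2)$. A \df{$t$-move at} a vertex $x$ is a modification of $A$ that inserts only edges of $S_t$ and touches only vertices within distance $r_t$ of $x$ in $S_t$. The \df{price} $\pi_t(p)$ of a port $p$ is the least cost of a $t$-move at the vertex of $p$ after which $p$ is free. Prices are at most one and do not increase with $t$. A port free in $A$ has price at most zero.

Suppose that $S_t$ has maximum degree at most $D_t$, where $D_0=2$. Then all prices belong to a finite set $\Gamma_t$ determined by $D_t$, $r_t$ and $\eta$. A ball of radius $2r_t+L$ in $S_t$ has at most $\beta_t=D_t^{2r_t+L+1}$ vertices. Put
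\[
b_t=6K\beta_t+1,\qquad a_t=\beta_t+2TL\,b_t|\Gamma_t|.
\]
To obtain $S_{t+1}$ we scan the edges. Each edge is considered twice, with either of its ports as the \df{source} $p$ and the other as the \df{target} $q$. It is selected in this role if
\begin{itemize}
\item $\pi_t(p)<1$,
\item $p$ has been the source of fewer than $a_t$ selections in this scan, and
\item $q$ has been the target of fewer than $b_t$ selections in this scan whose source has price $\pi_t(p)$.
\end{itemize}
The graph $S_{t+1}$ consists of $S_t$ and the selected edges. Thus we may take $D_{t+1}=D_t+2a_t+2b_t|\Gamma_t|$. All these numbers depend only on $L$.

A vertex is \df{improvable} if some $T$-move at it has negative cost. The algorithm starts with $A=M$ and repeats the following.
\begin{enumerate}
\item Delete one edge from each short cycle of $A$ of length at least three. This does not change $\Phi$.
\item Construct $S_0,\dots,S_T$ and find the improvable vertices.
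\item If there are fewer than $\delta N$ of them, output $A$ with one edge of every cycle removed, and stop.
\item Otherwise choose a maximal set of improvable vertices at pairwise distance more than $2r_T+L$ in $S_T$. Perform a $T$-move of negative cost at each of them.
\end{enumerate}

\begin{lemma}\label{time}
For fixed $L$ the algorithm takes time $O(n+m)$, scans the edges $O(1)$ times and stores $O(n)$ words.
\end{lemma}
\begin{proof}
The graphs $S_t$ have bounded degree, so all $t$-moves at a vertex can be listed and evaluated in constant time. An iteration therefore needs $T$ scans and $O(n)$ further time and space. A negative cost is at most $-\eta$, so item 4 lowers $\Phi$ by at least $\eta\delta N/\beta_T$. As $n-N\le\Phi\le n$, the number of iterations is bounded.
\end{proof}

\section{Substitutes for discarded edges}

In the rest of the paper $A$, $S_t$ and $\pi_t$ refer to the last iteration. Let $O$ be a largest path cover. Listing its paths one after another gives a linear order $\prec$ on the vertices. An edge $(u,v)$ is \df{forward} if $u\prec v$, and \df{backward} otherwise. All edges of $O$ are forward. We will delete a few edges from $O$ on several occasions, keeping the name $O$ and the order $\prec$.

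First we delete the at most $2\delta N$ edges incident to improvable vertices.

Next consider a port $p$ of a non-improvable vertex that is the source of $a_t$ selections in the construction of $S_{t+1}$. None of its targets is both free in $A$ and at distance more than $r_t+L$ from $p$ in $S_t$. Otherwise we could free $p$ and insert the selected edge, at cost $\pi_t(p)-1<0$. Hence at least $a_t-\beta_t$ of its targets are occupied in $A$. There are at most $2N$ occupied ports, and each is a target at most $b_t|\Gamma_t|$ times. So there are at most $\delta N/T$ such ports $p$. We delete the edges of $O$ at these ports for all $t$, losing at most $\delta N$ edges.

Finally we choose $s\in\{0,K,\dots,T-K\}$ such that $S_{s+K}\setminus S_s$ contains at most $\delta N$ edges of $O$, and we delete these too.

A remaining edge of $O$ is \df{internal} if it belongs to $S_s$, and \df{external} otherwise. The selection rule gives the following.

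\begin{observation}\label{sat}
Let $s\le t<s+K$, and let an external edge have ports $p$ and $q$ with $\pi_t(p)<1$. Then $S_{t+1}$ joins $q$ to $b_t$ different ports $p'$ with $\pi_t(p')=\pi_t(p)$.
\end{observation}

The next lemma lets us use external edges in the analysis, provided that we pay the price of one of their ports.

\begin{lemma}\label{transfer}
Let $s\le t<s+K$, and let $B\subseteq A\cup O$ be a cover with $|A\triangle B|\le K$. Let $F$ be the set of external edges of $B$, and suppose that each $e\in F$ has a port with $\pi_t\le\gamma_e$. Let $R$ be a set of at most $K$ ports free in $B$, and suppose that each $q\in R$ belongs to an external edge whose other port has $\pi_t\le\gamma_q$. Put
\[
\kappa=\Phi(B)-\Phi(A)+\sum_{e\in F}\gamma_e+\sum_{q\in R}(\gamma_q-1).
\]
Then $\kappa\ge0$, and $\pi_{t+1}(p)\le\kappa$ for every port $p\notin R$ that is free in $B$.
\end{lemma}
\begin{proof}
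Let $X$ consist of the endpoints of the edges of $A\triangle B$, the vertices of the ports in $R$, and the vertex of $p$ if $p$ is given. Then $|X|\le4K$.

Delete each $e\in F$ from $B$, at cost at most one. Add to $R$ the port $q$ of $e$ opposite to the one of price at most $\gamma_e$, and put $\gamma_q=\gamma_e$. Then lower each $\gamma_q$ to the actual price, and drop from $R$ the ports with $\gamma_q=1$. None of this increases $\kappa$. Now $B\subseteq S_t$ and $|R|\le2K$.

For each $q\in R$ in turn, choose by Observation~\ref{sat} an edge of $S_{t+1}$ joining $q$ to a port $p_q$ of price $\gamma_q$. As $b_t>6K\beta_t$, we can require that in $S_t$ the vertex of $p_q$ is at distance more than $2r_t+L$ from $X$ and from the ports chosen earlier. Apply to $B$ the cheapest $t$-moves that free the ports $p_q$. By Observation~\ref{local} their total cost is $\sum\gamma_q$. Then insert the chosen edges. A cycle through one of them contains a path of $S_t$ from the vertex of some $p_q$ to $X$ or to the vertex of another chosen port, so it is not short. We obtain a cover $B^*\subseteq S_{t+1}$ with $\Phi(B^*)-\Phi(A)=\kappa$, in which $p$ is free.

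All differences between $A$ and $B^*$ lie within distance $r_t+1$ of $X$ in $S_{t+1}$. Link two vertices of $X$ if their distance in $S_{t+1}$ is at most $2r_t+L+2$. The resulting connected classes split $A\triangle B^*$ into parts at distance more than $L$ from each other. By the choice of $r_{t+1}$, each part is a $(t+1)$-move at every vertex of its class.

If a part inserts an edge, then its class contains an endpoint of an edge of $O$, and this vertex is not improvable. A part that only deletes edges also has nonnegative cost. Thus all parts have nonnegative costs, which sum to $\kappa$. The part belonging to the class of $p$ leaves $p$ free and costs at most $\kappa$.
\end{proof}

\section{Settled covers}\label{sec:settle}

We now move $A$ towards $O$ in two stages. This is a part of the analysis only. Distances are henceforth measured in the fixed graph $A\cup O$, with $O$ as at the end of the previous section. Its maximum degree is at most four.

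A port is \df{vacant} if no edge of $O$ occupies it. Let $p$ be a free port of a path of some cover, and let $e\in O$ occupy $p$. If $e$ forms a short cycle with a subpath of this path, we call the subpath the \df{loop} of $p$ and $e$ its \df{closing edge}. Every loop contains a backward edge. If the loop is not the whole path, the edge joining it to the rest of the path is its \df{stem}. The stem shares one port with the closing edge, so it is not in $O$. Its other port is its \df{outer} port.

A path is \df{settled} if each of its two free ports is vacant or has a loop, and the two loops, if both exist, are vertex-disjoint. We use four \df{operations}.
\begin{itemize}
\item \emph{Opening} deletes an edge of a short cycle.
\item A \emph{shift at} a free port that is not vacant and has no loop inserts the edge of $O$ at this port. It deletes the edge occupying the other port of the inserted edge, if there is one.
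\item \emph{Closing} applies when a loop is a whole path. It inserts the closing edge.
\item \emph{Rotation} applies to a path $v_1\dots v_l$ with loops $v_1\dots v_j$ and $v_i\dots v_l$, where $1<i\le j<l$. It replaces both stems by the closing edges. This gives the path $v_{j+1}\dots v_l\,v_i\dots v_j\,v_1\dots v_{i-1}$.
\end{itemize}
One of the last three operations applies to every path that is not settled. An operation touches at most six vertices and inserts at most two edges, each at a free port. It does not increase $d$ and costs at most $\eta$. If it lowers $d$, it costs at most $\eta-1$.

A \df{round} consists of simultaneous modifications within $A\cup O$ at pairwise distance more than $L$.

\begin{lemma}\label{lift}
Let $B$ arise from $A$ in $i$ rounds, and let $X$ be a set of vertices. One can keep some of the modifications so that they can be performed without the others, each at its original cost, and the result agrees with $B$ at all vertices within distance $L$ of $X$. The number kept from the last $j$ rounds is bounded in terms of $L$, $j$, $|X|$ and the largest size of a modification in those $j$ rounds.
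\end{lemma}
\begin{proof}
Put $X_i=X$. For $j=i,\dots,1$, keep the modifications of round $j$ that touch a vertex within distance $L$ of $X_j$. Obtain $X_{j-1}$ by adding to $X_j$ all vertices they touch. By induction on $j$ and Observation~\ref{local}, the kept modifications have their original effect, and after round $j$ the two covers agree within distance $L$ of $X_j$. The bound follows because degrees are at most four.
\end{proof}

Each stage has its own \df{steps}. A step at a vertex $x$ touches only vertices within some radius $r$ of $x$. It inserts only edges of $O$, at least one, and deletes none of them. We \df{exhaust} the steps as follows. As long as a step is available at $\delta N/4^{r+1}$ or more vertices, we take a maximal set of such vertices at pairwise distance more than $2r+L$ and perform one step at each. The cover never has more than $N$ edges of $O$, so the number of repetitions is bounded in terms of $L$ and $r$. Afterwards we delete from $O$ all edges outside the current cover that lie within distance $r$ of a vertex at which a step is still available. This removes at most $\delta N$ edges, and no step remains.

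We will choose $\eta$ small in terms of $L$. We then put
\[
\ell=17/\eta,\qquad k=3\ell L,\qquad \rho=3kL.
\]
Finally we choose $K$ so large, in terms of $L$ and $\rho$, that all sizes and all levels $t$ in the applications of Lemma~\ref{transfer} below are within its limits. Each application concerns a cover obtained from Lemma~\ref{lift}, and the numbers of rounds do not depend on $K$, so this is possible.

\medskip\noindent{\bf The first stage.}
Here $r=\rho$. We allow every step that has cost at most zero, creates no short cycle of length at least three, and inserts an external edge only if one of its ports is free before the step. Let $A_0$ be the cover obtained from $A$ by exhausting these steps, and let $i_0$ be the number of rounds. A shift, a rotation, and a closing followed by the deletion of a backward edge of the new cycle are all steps. Hence all paths of $A_0$ are settled, and all its short cycles are $2$-cycles.

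\begin{lemma}\label{first}
We have $\Phi(A_0)=\Phi(A)$, and every port free in $A_0$ has $\pi_{s+i_0}\le0$.

Moreover, let $s+i_0\le t<s+K$. Consider a modification of $A_0$ of cost $\kappa_0$ that inserts only edges of $O$, each of them internal or with a port free in $A_0$. Let $R$, $\gamma_q$ and $p$ be as in Lemma~\ref{transfer} for the resulting cover, and let the modification, $R$ and $p$ lie in a ball of radius $\rho$. Then $\kappa_0+\sum_{q\in R}(\gamma_q-1)$ is nonnegative and is an upper bound on $\pi_{t+1}(p)$.
\end{lemma}
\begin{proof}
We show by induction that every port free after $i$ rounds has $\pi_{s+i}\le0$. This holds for $i=0$. For $i>0$, apply Lemma~\ref{lift} to the vertex of the port. The kept steps cost at most zero. Each external edge they insert has a port that was free after an earlier round, and so has $\pi_{s+i-1}\le0$. Lemma~\ref{transfer}, with $R=\emptyset$ and all $\gamma_e=0$, gives the claim.

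Applied to the vertices touched by a step, the same argument shows that the kept steps have nonnegative total cost. Hence every step costs exactly zero.

For the last statement, apply Lemma~\ref{lift} to the ball, perform the modification, and use Lemma~\ref{transfer} with all $\gamma_e=0$.
\end{proof}

\begin{lemma}\label{second}
For every $I$, if $\eta$ is small enough in terms of $L$ and $I$, then in any $I$ rounds of operations starting from $A_0$ no operation lowers $d$.
\end{lemma}
\begin{proof}
For $|X|\le6$, Lemma~\ref{lift} keeps at most $J$ of these operations, where $J$ depends only on $L$ and $I$. The kept steps of the first stage contribute nothing to $\kappa$ in Lemma~\ref{transfer}. By induction, a port free after $j$ rounds of operations satisfies
\[
\pi_{s+i_0+j}\le J\eta+2J(3J)^{j-1}\eta\le(3J)^j\eta .
\]
If an operation of round $j$ lowered $d$, the same computation for the vertices it touches would give $\kappa\le(3J)^j\eta-1$. For $\eta<(3J)^{-I}$ this contradicts $\kappa\ge0$.
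\end{proof}

In particular, no shift deletes an edge of a short cycle. Also, \emph{no edge of $O$ joins two different $2$-cycles of $A_0$}, since opening one of them and shifting would lower $d$.

\medskip\noindent{\bf The second stage.}
When speaking of a $2$-cycle $Z$ of $A_0$, we call its vertices $v\prec u$ and write $g_Z=(v,u)$ for its forward edge. We open each such $Z$ by deleting $(u,v)$, and at once shift at $u^+$. If $u^+$ is vacant we shift at $v^-$ instead, and if both are vacant we do not shift. These shifts are possible because an edge of $O$ at $u^+$ or $v^-$ has its other endpoint outside $Z$.

Then we exhaust the following steps, each taken at a free port of a path that is not settled:
\begin{itemize}
\item a shift;
\item a rotation;
\item a closing, followed by the deletion of the edge leaving the $\prec$-last vertex $x$ of the new cycle, and by a shift at $x^+$ unless $x^+$ is vacant.
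\end{itemize}
Throughout the stage we obey two rules.
\begin{itemize}
\item[(i)] Suppose that a shift deletes an edge of the loop that a port $p$ has in $A_0$, and $p$ is still free. Then we next shift at $p$.
\item[(ii)] Suppose that a shift at a port $x^-$ would delete $g_Z$ while the port $v^-$ of $Z$ is free and not vacant. If a shift at $v^-$ is possible, we perform it instead. Otherwise we shift at $x^-$ and then at $v^-$.
\end{itemize}
The shift in (i) is possible. Indeed, the loop is unchanged up to that moment, since a rotation or closing of its path would occupy $p$. The deleted edge is left with a free port, so the endpoints of the closing edge now lie on different paths. The shift at $p$ can delete only the stem, and so triggers no rule.

The second shift in (ii) is possible too. The loop of $v^-$ began with $g_Z$, so the tail of its closing edge now lies on the path starting at $u$, which does not contain $v$. Rule (ii) is never triggered by a shift at a port of a $2$-cycle of $A_0$, as no edge of $O$ joins two of them.

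Thus a step has at most four operations and radius $10L$, and the same holds for the treatment of one $2$-cycle. We treat the $2$-cycles in a bounded number of groups, the members of each group being far apart. The whole stage then takes at most $I$ rounds of operations, where $I$ depends only on $L$. We fix $\eta$ by Lemma~\ref{second} for this $I$.

Let $B$ be the final cover. It has no short cycles and all its paths are settled. The set $O$ is now final, and
\begin{equation}\label{eq:O}
|O|\ge\opt-6\delta N .
\end{equation}
The paths of $A_0$ are still settled, and $A_0$ still admits no step of the first stage.

Let $A_0$ have $P$ paths and $C$ cycles of length two. By Lemma~\ref{second}, $B$ has exactly $d=P+C$ paths. Put $\omega=n-|O|$, so that there are $2\omega$ vacant ports. A $2$-cycle $Z$ of $A_0$ is \df{exempt} if both $u^+$ and $v^-$ are vacant, or if one of them is vacant and $g_Z\in B$. Let $h$ be the number of $2$-cycles of $A_0$ that are not exempt.

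\begin{lemma}\label{boundone}
$4d+2h\le n+3\omega$.
\end{lemma}
\begin{proof}
Call an edge of $B$ marked if it is backward or is a stem. A path of $B$ with two loops has at least three marked edges, and a path with one loop has at least two. There are at least $2d-2\omega$ loops, and hence at least $3d-3\omega$ marked edges.

For each non-exempt $Z$ we find two unmarked edges of $B$ incident to $Z$. The first is the edge of $O$ inserted at $u^+$ or $v^-$ right after opening $Z$. If $g_Z\notin B$, the second is the edge of $O$ at $v^+$ or $u^-$ that displaced $g_Z$; recall that the openings of the second stage delete only backward edges. If $g_Z\in B$, then neither $u^+$ nor $v^-$ is vacant, and the first edge occupies $u^+$. If $v^-$ is occupied in $B$, we take its edge, which belongs to $O$. Otherwise we take $g_Z$, which is forward and lies in the loop of $v^-$.

No edge is taken twice, because no edge of $O$ joins two $2$-cycles. Hence $n-d=|B|\ge3d-3\omega+2h$.
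\end{proof}

\section{Switches}\label{sec:switch}

Our second bound is the following. Its proof takes this section and the next.

\begin{lemma}\label{boundtwo}
$5d-h\le n+4\omega+\delta N$.
\end{lemma}

We will count three disjoint sets of edges of $O$: those in $B$, the closing edges of $B$, and those occupying certain ports called terminals.

An edge of $A_0\setminus B$ is a \df{cut}. A cut is \df{full} if both its ports are occupied in $B$, and \df{empty} if both are free. An empty cut can only come from an opening that was not followed by a shift. So its tail port is vacant, and if it is the edge $(u,v)$ of a $2$-cycle of $A_0$, then both its ports are vacant.

A non-vacant free port of $A_0$ is \df{moved} if it is occupied in $B$, and \df{resting} otherwise. By rule (i), a resting port has the same loop in $B$ as in $A_0$. It also has the same stem, because its path in $B$ is settled.

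Let $n_f$, $n_e$ and $n_m$ be the numbers of full cuts, empty cuts and moved ports. Since $|A_0|-|B|=C$, there are $|B\setminus A_0|+C$ cuts. Every port of an edge of $B\setminus A_0$ is moved or belongs to a cut. Therefore $2|B\setminus A_0|=n_m+(|B\setminus A_0|+C)+n_f-n_e$, which gives
\begin{equation}\label{eq:common}
|B\cap O|=|A_0\cap O|+n_m+n_f-n_e+C .
\end{equation}

A \df{switch} is a modification of $A_0$ together with some of the ports that it frees, called its \df{terminals}. There are four kinds.
\begin{itemize}
\item The \emph{loop switch} of a resting port inserts the closing edge. It deletes the stem and the edge $f$ of the loop that leaves the $\prec$-last vertex of the loop. Its terminals are the two ports of $f$.
\item An \emph{edge switch} deletes one edge. Its terminals are the two ports of this edge.
\item A \emph{branching switch} replaces the loop switch of a resting port whose loop is a single edge. If the stem is shared with another resting port, it is the union of both loop switches, replaces both, and has four terminals. Otherwise it is the loop switch with the outer port of the stem as a third terminal.
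\item A \emph{cycle switch} deletes an edge $g_Z$. It has one terminal, which is a port of $g_Z$.
\end{itemize}
The \df{value} of a cycle switch is one. The value of any other switch is the number of its terminals minus one. Every terminal we use will be a port of an edge of $B\setminus O$ and will not belong to a closing edge of $B$. Note that a closing edge occupies only a free port and a port of a stem, and that no stem of $B$ lies in a loop of $B$.

We choose switches while distributing credit. Every edge of $A_0\cap O$, every full cut and every moved port supplies one unit. A chosen switch supplies its value. A vacant port supplies $5/2$, less one if it is free in $B$, less one if it is a terminal, and less one if it is the tail port of an empty cut.

\begin{lemma}\label{credit}
The switches can be chosen so that the total credit is at least $3P+2C-h$. On each path of $A_0$ at most one chosen switch is not a loop switch.
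\end{lemma}
\begin{proof}
We first find three units on each path $Q$ of $A_0$. Each of its two free ports gives one: it is moved, or vacant, or resting, and in the last case we choose its loop switch. After this, every vacant port of $Q$ that is free in $B$ still has at least $1/2$.

If $Q$ contains a full cut, we have the third unit. Suppose that it does not, and remove from $Q$ the vertices of the loops of its moved ports. The stem of such a loop is a cut, and its outer port must be free in $B$. So a nonempty subpath remains, whose first vertex has a free incoming port in $B$ and whose last vertex has a free outgoing port in $B$. Take the last vertex of this subpath whose incoming port is free, and let $Q'$ be the path of $B$ starting there. The next cut in the subpath, if any, has an occupied head port and therefore a free tail port. Hence $Q'$ is a subpath of $Q$. There are three cases.
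\begin{enumerate}
\item $Q'$ has no loop. Its two vacant free ports give $1/2$ each.
\item $Q'$ has a loop that does not belong to a resting port. This loop is vertex-disjoint from the loops of resting ports. We choose the edge switch of a backward edge in it.
\item $Q'$ has a loop, and all its loops belong to resting ports. Fix one of them. If it contains an edge of $O$, this edge gives the unit. If it has at least two edges and none is in $O$, we choose the edge switch of the edge that follows $f$ in the cyclic order of the edges of the loop. If it is a single edge, we choose the branching switch, which raises the total value by one. A third terminal does not belong to a closing edge of $B$, since then the stem would be shared with another resting port.
\end{enumerate}

Now let $Z$ be a $2$-cycle of $A_0$. We need two units if it is exempt, and one otherwise.

If both $u^+$ and $v^-$ are vacant, they supply at least $5-3=2$.

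If exactly one of them is vacant, it supplies $3/2$. If moreover $g_Z\in B$, then either $g_Z\in O$, which gives another unit, or we choose a cycle switch. Its terminal is the port of $g_Z$ at the vertex of the vacant port. This vertex is an end of a path of $B$, so the terminal does not belong to a closing edge.

If neither is vacant, then $u^+$ is occupied in $B$. If $v^-$ is occupied too, then $(u,v)$ is a full cut. So let $v^-$ be free. If $g_Z\in B$, it lies in the loop of $v^-$, and either it belongs to $O$ or we choose a cycle switch with terminal $v^+$. If $g_Z\notin B$, it was deleted by a shift at an outgoing port, because a rotation, or a shift at an incoming port under rule (ii), would have left $v^-$ occupied. Thus $u^-$ is occupied. So is $v^+$, since otherwise $v$ would form a path that is not settled. Hence $g_Z$ is a full cut.
\end{proof}

Let $H$ be the multigraph on the chosen switches whose edges are the edges of $O$ with two terminals as ports. Let $z$ be the number of chosen switches other than cycle switches. Each of them deletes an edge of $A_0$ of its own, so $z\le N$. In the next section we prove that $H$ is sparse.

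\begin{lemma}\label{sparse}
$H$ has at most $z+\delta N$ edges.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{boundtwo}]
Let $\sigma$ be the total value of the switches, so that there are $\sigma+z$ terminals. Let $y_1$ vacant ports be free in $B$, and let $y_2$ be terminals. The cover $B$ has $2d-y_1$ closing edges. By Lemma~\ref{sparse}, at least $\sigma-y_2-\delta N$ edges of $O$ occupy a terminal, and these are neither closing edges nor edges of $B$. Together with (\ref{eq:common}) this gives
\[
n-\omega=|O|\ge 2d+C-\delta N+\bigl(|A_0\cap O|+n_m+n_f+\sigma-y_1-y_2-n_e\bigr).
\]
The bracket is the total credit minus $5\omega$. By Lemma~\ref{credit},
\[
n+4\omega\ge2d+3P+3C-h-\delta N=5d-h-\delta N.\qedhere
\]
\end{proof}

\section{Trees of switches}\label{sec:trees}

The switches were chosen so that they can be combined freely.

\begin{fact}\label{acyclic}
Apply to $A_0$ any set of switches, and insert any edges of $H$ between them. No new cycle arises.
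\end{fact}
\begin{proof}
The switches themselves create no cycle. Consider the paths present after applying them. A new cycle would alternate between inserted edges and paths whose two free ports are terminals of applied switches.

The loops whose closing edges were inserted have been detached from their paths of $A_0$. On the rest of a path of $A_0$, the terminals of applied switches are at most the two ports of one deleted edge, or one outer port of a stem. A $2$-cycle has at most one terminal. So the new cycle can use only paths inside detached loops.

Such a path ends at the $\prec$-last vertex of the loop, or lies between $f$ and the edge following $f$. In the latter case it is a single vertex or the closing edge. In all cases its first vertex is not later than its last. The inserted edges are forward, so there is no cycle.
\end{proof}

Consequently, in such a modification a cycle switch contributes $\eta$ to the cost, any other switch at most $1$, and an inserted edge of $H$ contributes $-1$. The inserted closing edges have a port free in $A_0$. A connected set of at most $k$ switches lies in a ball of radius $\rho$.

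\begin{fact}\label{girth}
$H$ has no cycle of length at most $k$ consisting of internal edges. This includes cycles of length one and two.
\end{fact}
\begin{proof}
Applying the switches of the cycle and inserting its edges would be a step of the first stage.
\end{proof}

A terminal of a branching switch is \df{good} if it is not a port of the single-edge loop for which the switch was chosen. If only a good terminal is used, we may leave that edge in the cover. It forms a new $2$-cycle with its closing edge, and the switch then costs at most $1-\eta$. The terminal of a cycle switch is also called good.

A \df{plan} is a tree whose vertices are labeled by switches and whose edges are labeled by edges of $H$ joining the corresponding switches. The edges at one vertex of the tree must use different terminals. Labels may repeat. A vertex costs $\eta$ if it is a cycle switch, $1-\eta$ if it is a branching switch that is a leaf attached by a good terminal, and $1$ otherwise. The cost of a subtree is the total cost of its vertices minus the number of its edges.

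\begin{lemma}\label{plan}
Every plan with at most $k$ vertices has nonnegative cost.
\end{lemma}
\begin{proof}
The external edges split the plan into subtrees, which we call pieces. By Fact~\ref{girth}, the labels within a piece are distinct. By Fact~\ref{acyclic}, a piece describes a modification of $A_0$ that costs no more than the piece. This modification leaves free the terminals used by the external edges at the piece.

Root the tree of pieces, and let $\gamma(Y)$ be the cost of the subtree formed by a piece $Y$ and its descendants. We claim that if a non-root piece $Y$ has height $j$, then the terminal attaching it to its parent has $\pi_{s+i_0+j+1}\le\gamma(Y)$. Apply Lemma~\ref{first} to the modification of $Y$ with $t=s+i_0+j$. Let $R$ consist of the terminals leading to the children $Y'$ of $Y$. By induction we may take $\gamma_q=\gamma(Y')$, and then $\kappa_0+\sum(\gamma_q-1)\le\gamma(Y)$. This proves the claim. The same application at the root shows that the cost of the plan is nonnegative.
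\end{proof}

\begin{proof}[Proof of Lemma~\ref{sparse}]
Suppose that $H$ has more than $z+\delta N$ edges. Delete the following for as long as possible: an isolated vertex; a vertex of degree one that is not a cycle switch; a component that is a cycle; a path of $L$ vertices of degree two. Consider the number of edges minus the number of vertices other than cycle switches. Only the last kind of deletion can lower it, by at most one, and this happens at most $z/L\le\delta N$ times. So some edge survives.

Suppress the vertices of degree two and call the result $H'$. Each of its edges replaces fewer than $L$ vertices. Its vertices are cycle switches of degree one and branching switches of degree three or four. From now on we consider only the $\tau$ terminals used by edges of $H'$, and we call the two terminals of an edge partners.

No walk in $H'$ of length between $1$ and $\ell$ that never backtracks can both start and end at cycle switches. With the suppressed vertices restored, it would be a plan of cost $2\eta-1<0$.

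Every vertex of $H'$ has a good terminal, so at least $\tau/4$ terminals are good. The terminal of each cycle switch is good and has its partner at a branching switch. Hence at least half of the good terminals have their partner at a branching switch. Call these partners useful. There are at least $\tau/8$ of them.

Consider a random walk that first enters a vertex through a uniformly random one of the $\tau$ terminals. It leaves a branching switch through a uniformly random other terminal, and it turns back at a cycle switch. At every visit the terminal of entry is uniformly distributed. Take a terminal of a branching switch of degree $j$. The probability that a given visit is to this switch and uses two other terminals is $(j-2)/\tau\ge1/\tau$. Hence in some walk with $\ell$ visits at least $\ell/8$ useful terminals are passed by in this way, counted with repetitions.

This walk visits cycle switches at most once. So it has a part that never backtracks and passes by at least $\ell/16$ useful terminals. Regard this part as a path, attach at each of these terminals its edge and a new leaf, and restore the suppressed vertices. We obtain a plan with at most $3\ell L=k$ vertices and at least $\ell/16$ leaves attached by good terminals. Its cost is at most $1-\eta\ell/16<0$, which contradicts Lemma~\ref{plan}.
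\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Adding the inequality of Lemma~\ref{boundone} to twice that of Lemma~\ref{boundtwo} gives $14d\le3n+11\omega+2\delta N$. Since $\omega=n-|O|$, this means
\[
n-d\ge\tfrac{11}{14}|O|-\tfrac17\delta N .
\]
From $\Phi(A)=\Phi(A_0)$ we get $d(A)\le d+\eta\,c(A)\le d+\delta N$. At most $\delta N$ cycles of $A$ are not short. By (\ref{eq:O}) and $N\le4\,\opt$, the number of edges in the output is at least
\[
n-d-2\delta N\ \ge\ \tfrac{11}{14}\opt-7\delta N\ \ge\ \bigl(\tfrac{11}{14}-28\delta\bigr)\opt .
\]
We join the output paths into a tour in any order. An optimal tour weighs more than $\opt$ only if it weighs $n$, and then $\opt=n-1$. Instances with $n\le L$ are solved by enumeration. The ratio is therefore at least $11/14-29\delta$, and we take $L\ge29/\varepsilon$. Lemma~\ref{time} gives the bounds on time, passes and space.
\end{proof}

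\begin{proof}[Proof of Corollary~\ref{cor}]
A tour with $w$ edges of weight one has weight $2n-w$. Let $w^*\le n$ be the largest possible $w$, and put $\alpha=3/14+\varepsilon$. The algorithm finds a tour of weight at most $2n-(1-\alpha)w^*\le(1+\alpha)(2n-w^*)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AFM} S.~Alipour, E.~Farokhnejad, T.~M\"omke. Improved approximation algorithms for (1,2)-TSP and Max-TSP using path covers in the semi-streaming model. arXiv:2501.04813, 2025.

\bibitem{AN} S.~Alipour, A.~Nowzari. Sublinear-time and semi-streaming algorithms for path cover and TSP. arXiv:2610.18701, 2026.

\bibitem{BK} P.~Berman, M.~Karpinski. 8/7-approximation algorithm for (1,2)-TSP. SODA 2006.

\bibitem{B} M.~Bl\"aser. A 3/4-approximation algorithm for maximum ATSP with weights zero and one. APPROX 2004.

\bibitem{C} M.~Cygan. Improved approximation for 3-dimensional matching via bounded pathwidth local search. FOCS 2013.

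\bibitem{DP} R.~Duan, S.~Pettie. Linear-time approximation for maximum weight matching. \emph{J. ACM} 61, 2014.

\bibitem{HS} C.~Hurkens, A.~Schrijver. On the size of systems of sets every $t$ of which have an SDR, with an application to the worst-case ratio of heuristics for packing problems. \emph{SIAM J. Discrete Math.} 2, 1989.

\bibitem{kopt} Improved approximation ratio for the (1,2)-TSP via an asymptotically tight analysis of $k$-Opt. arXiv:2612.22863, 2026.

\bibitem{KLSS} H.~Kaplan, M.~Lewenstein, N.~Shafrir, M.~Sviridenko. Approximation algorithms for asymmetric TSP by decomposing directed regular multigraphs. \emph{J. ACM} 52, 2005.

\bibitem{KS} M.~Karpinski, R.~Schmied. Improved inapproximability results for the shortest superstring and related problems. CATS 2013.

\bibitem{KMSV} S.~Khanna, R.~Motwani, M.~Sudan, U.~Vazirani. On syntactic versus computational views of approximability. \emph{SIAM J. Comput.} 28, 1998.

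\bibitem{KMM} C.~Konrad, F.~Magniez, C.~Mathieu. Maximum matching in semi-streaming with few passes. APPROX 2012.

\bibitem{KPS} S.~R.~Kosaraju, J.~K.~Park, C.~Stein. Long tours and short superstrings. FOCS 1994.

\bibitem{OA} OpenAI. Almost-linear-time maximum-cardinality matching in general graphs. Preprint, github.com/openai/math, 2026.

\bibitem{P} K.~Paluch. Maximum ATSP with weights zero and one via half-edges. arXiv:1408.1431, 2014.

\bibitem{V} S.~Vishwanathan. An approximation algorithm for the asymmetric travelling salesman problem with distances one and two. \emph{Inform. Process. Lett.} 44, 1992.

\end{thebibliography}

\end{document}
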